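# UNBOUNDED SETS OF STEADY STATES IN BUOYANCY-DRIVEN FLOW WITH ADIABATIC HEATING

Claude

*Autonomous unpublished manuscript*

**Abstract** The steady Boussinesq system with dissipative heating (coefficient $\alpha_1\ge0$) and adiabatic heating (coefficient $\alpha_2>0$) is studied under Newton's boundary condition, with no sign restriction on the temperature. Let the container be a planar annulus, let all coefficients be constant, and let the viscosity $\nu$ and the expansion coefficient $\alpha_0\neq0$ satisfy $\alpha_0\alpha_1<\alpha_2\nu$. We construct one smooth radial force $g$ for which every constant boundary control has infinitely many steady states, of unbounded energy. Their temperature has the sign of $-\alpha_0$. In the annulus and for small $\alpha_1$, we also find the threshold for an a-priori estimate that is uniform over all potential forces with $\|g\|_\infty\le G$. It holds if $\alpha_2G<\sqrt{\lambda_1}$ and fails if $\alpha_2G>\sqrt{\lambda_1}$, where $\lambda_1$ is the first Robin eigenvalue.

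**Keywords:** Buoyancy-driven flow, adiabatic heating, a-priori estimates, selection criterion.

## 1. Introduction

Boussinesq systems with dissipative and adiabatic heating were derived in [8,13]. Steady solutions were obtained under smallness conditions in [11,14]; for the evolution problem with large data see [1]. Multiple steady flows caused by these heat sources are known in infinite vertical channels [9,10,17]; for convection loops see [3].

Roubíček [15] studied boundary control of the steady system. No global a-priori estimate was available, so he added a selection criterion $\|\theta\|_2\le\varrho$ to the control problem. We ask when such an estimate exists.

Theorem 2 shows that, in a planar annulus, the set of solutions for fixed smooth data can be unbounded. Proposition 1 and Theorem 3 give the exact size of the adiabatic term at which estimates in terms of $\|g\|_\infty$ break down there, for small $\alpha_1$. To our knowledge, neither an unbounded set of steady states in a bounded container nor a sharp threshold was known for this system.

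## 2. The controlled system

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smooth bounded domain with boundary $\Gamma$. The system of [15] is
$$(u\cdot\nabla)u-\nu\Delta u+\nabla p=g(1-\alpha_0\theta),\qquad \operatorname{div}u=0,\tag{1a}$$
$$u\cdot\nabla\theta-\kappa\Delta\theta=\alpha_1|\nabla u|^2+\alpha_2\theta\,g\cdot u,\tag{1b}$$
$$u=0,\qquad \kappa\,\partial_n\theta+b\theta=h\quad\text{on }\Gamma.\tag{2}$$
Here $\nu,\kappa>0$, $g=\nabla\varphi\in L^\infty(\Omega;\mathbb R^d)$, $b,h\in L^\infty(\Gamma)$ and $b\ge b_{\min}>0$. As in [15], a solution is a weak solution with $u\in W^{1,2}_0$ and $\theta\in W^{1,2}$. Throughout, we assume
$$\alpha_0\ne0,\qquad\alpha_1\ge0,\qquad\alpha_2>0,$$
and put
$$\psi=-\alpha_0\varphi,\qquad a=\alpha_1/\nu,\qquad c=\alpha_2/\alpha_0,\qquad\beta=b/\kappa .$$
After a change of pressure, the right-hand sides of (1) become $\theta\nabla\psi$ and $a\nu|\nabla u|^2-c\theta\,u\cdot\nabla\psi$. The condition $\alpha_0\alpha_1<\alpha_2\nu$ is equivalent to $c(c-a)>0$.

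Testing (1a) by $u$ and (1b) by $1$ gives
$$(c-a)\nu\|\nabla u\|_2^2=\int_\Gamma(h-b\theta)\,dS.\tag{3}$$
Thus $\alpha_0\alpha_1=\alpha_2\nu$ is the energy-conserving case. The first Robin eigenvalue is
$$\lambda_1=\min\Big\{\|\nabla\chi\|_2^2+\int_\Gamma\beta\chi^2\,dS;\ \|\chi\|_2=1\Big\}.$$

**Proposition 1** (A-priori estimate.) *Let $\alpha_2G<\sqrt{\lambda_1}$. There are $\alpha_*>0$ and $C$, depending only on $\Omega,\nu,\kappa,b,\alpha_0,\alpha_2,G$, such that, if $\alpha_1\le\alpha_*$ and $\|g\|_\infty\le G$, every solution of (1)–(2) satisfies*
$$\|\nabla u\|_2^2+\|\theta\|_2\le C\|h\|_{1,\Gamma}.$$

*Proof.* Normalize $\psi$ to have mean zero, so that $\|\psi\|_\infty\le C$. We have $u\in W^{2,2}$ by Navier–Stokes regularity [5]. Put $\Theta=e^{c\psi}\theta$ and test (1b) by $e^{c\psi}\chi$. This gives
$$\mathfrak a(\Theta,\chi)=\alpha_1(|\nabla u|^2,e^{c\psi}\chi)+(h,e^{c\psi}\chi)_\Gamma,\tag{4}$$
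where
$$\mathfrak a(\Theta,\chi)=(u\cdot\nabla\Theta,\chi)+\kappa(\nabla\Theta+\alpha_2\Theta g,\nabla\chi-\alpha_2\chi g)+(b\Theta,\chi)_\Gamma .$$
This form is coercive uniformly in $u$, because
$$\mathfrak a(\chi,\chi)\ge(1-\alpha_2^2G^2/\lambda_1)\big(\kappa\|\nabla\chi\|_2^2+(b\chi,\chi)_\Gamma\big).$$

Given $\|z_0\|_2\le1$ and $\|z_1\|_{\infty,\Gamma}\le1$, let $z$ solve $\mathfrak a(\chi,z)=(z_0,\chi)+(z_1,\chi)_\Gamma$ for all $\chi$. Then $\|z\|_{W^{1,2}}\le C$, and hence
$$(u\cdot\nabla\chi,z)+\kappa(\nabla\chi,\nabla z)+(b\chi,z)_\Gamma=(F_0,\chi)+(F,\nabla\chi)+(z_1,\chi)_\Gamma$$
with $\|F_0\|_2+\|F\|_6\le C$.

For $\chi=(z-t)_+$, $t\ge0$, the first term vanishes. We obtain $\|\chi\|_{W^{1,2}}\le Cm(t)^{1/3}$, where $m(t)$ is the sum of the measures of $\{z>t\}$ in $\Omega$ and in $\Gamma$. The embeddings into $L^4(\Omega)$ and $L^4(\Gamma)$ give $(t'-t)^4m(t')\le Cm(t)^{4/3}$ for $t'>t$. Stampacchia's iteration [16], applied to $\pm z$, yields $\|z\|_\infty\le C$.

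Taking $\chi=z$ in (4), we get
$$\|\theta\|_2+\|\theta\|_{1,\Gamma}\le C(\alpha_1\|\nabla u\|_2^2+\|h\|_{1,\Gamma}).$$
By (3), $|c|\nu\|\nabla u\|_2^2$ has a bound of the same form. For small $\alpha_1$ the term $C\alpha_1\|\nabla u\|_2^2$ is absorbed. ■

## 3. The main results

From now on, $\Omega=\{x\in\mathbb R^2;\ 1<|x|<R\}$ with any $R>1$, and $b>0$ is constant. We write $r=|x|$.

**Theorem 2** (Unbounded solution set for fixed data.) *Let $\alpha_0\alpha_1<\alpha_2\nu$.*

*(i) For any $\kappa,b>0$ there is a force $g=\nabla\varphi$, with $\varphi$ smooth and radial, that has the following property. For every constant $h$ and every sufficiently large integer $k$, problem (1)–(2) has a solution $(u_k,\theta_k)$, and*
$$\lim_{k\to\infty}k^{-4}\|\nabla u_k\|_2^2\in(0,\infty),\qquad k^{-4}\theta_k\to T_0\ \text{ uniformly},$$
*where $\alpha_0T_0<0$ on $\overline\Omega$.*

*(ii) There are $\delta_1=\delta_1(R)>0$ and $\delta_2=\delta_2(R,\kappa/\nu)>0$ such that the inverse-square force $g=-Gx/|x|^3$, $G>0$, has this property whenever*
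$$\Big(\alpha_2+\frac{|\alpha_0|\alpha_1}{\nu}\Big)G\le\delta_1,\qquad \frac b\kappa\le\delta_2\,\alpha_2\Big(\alpha_2-\frac{\alpha_0\alpha_1}{\nu}\Big)G^2.$$

Let $e_1>0$ be the first Robin eigenfunction and $q=\max e_1/\min e_1$. Let $\Lambda$ be the first Dirichlet eigenvalue of $-\mathcal L$ on $(1,R)$, where $\mathcal LU=U_{rr}+U_r/r-U/r^2$.

**Theorem 3** (Sharpness of the threshold.) *Let $\alpha_0\alpha_1\le\alpha_2\nu$, and let $G>0$ satisfy*
$$\big(1-q\,(a/c)_+\big)\alpha_2^2G^2>\lambda_1\qquad\text{or}\qquad\alpha_2^2G^2>2\Lambda.\tag{5}$$
*For every constant $h$ there are smooth forces $g_k=\nabla\varphi_k$ with $\|g_k\|_\infty\le G$, and corresponding solutions of (1)–(2), such that $\|\nabla u_k\|_2\to\infty$ and $\|\theta_k\|_2\to\infty$.*

The admissible controls in [15] are those with $h_{\min}\le h\le h_{\max}$. They include constants, so we obtain the following.

**Corollary 4** (The selection criterion.) *Fix the annulus, $\nu,\kappa,b,\alpha_0,\alpha_2$ and $G>0$ with $\alpha_2G\ne\sqrt{\lambda_1}$. For all sufficiently small $\alpha_1\ge0$, the following are equivalent:*

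*(a) there is $\varrho$ such that $\|\theta\|_2\le\varrho$ for all solutions, all admissible controls and all potential forces with $\|g\|_\infty\le G$;*

*(b) $\alpha_2G<\sqrt{\lambda_1}$.*

**Remark 5** For the forces of Theorem 2, every choice of $\varrho$ discards infinitely many states of each constant control. Part (ii) allows arbitrarily small $\alpha_1,\alpha_2>0$ if $b$ is small enough. For $\alpha_1=0$ its conditions read $\sqrt{\beta/\delta_2}\le\alpha_2G\le\delta_1$. Since $\lambda_1\sim\beta|\Gamma|/|\Omega|$ as $\beta\to0$, the threshold of Proposition 1 then has the right order even for a fixed inverse-square force.

## 4. Two-scale variables

Let $\xi$ be the polar angle, $y=\log r$ and $L=\log R$. We seek solutions of period $2\pi/k$ in $\xi$, using
$$X=k\xi\in\mathbb T=\mathbb R/2\pi\mathbb Z,\qquad Y=ky\in(0,\ell),\qquad\ell=kL.$$
Write $D=(\partial_X,\partial_Y)$, $\Delta_0=\partial_X^2+\partial_Y^2$ and $[P,Q]=P_XQ_Y-P_YQ_X$. The mean over $X$ is $\langle\cdot\rangle$, and $\Pi F=F-\langle F\rangle$. A stream function $\Psi$ defines $u=r^{-1}\Psi_\xi e_r-\Psi_re_\xi$. Then
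$$\Delta=k^2r^{-2}\Delta_0,\qquad u\cdot\nabla v=k^2r^{-2}[\Psi,v],$$
and the curl of (1a) is
$$\nu\Delta^2\Psi-u\cdot\nabla\Delta\Psi=r^{-2}(\theta_y\psi_\xi-\theta_\xi\psi_y).\tag{6}$$
Equation (1a) holds with a single-valued pressure if and only if (6) and the angular mean of the $e_\xi$-component of (1a) hold.

The oscillating parts of $\Psi$ and $\theta$ will be described by functions $P,Q$ of zero mean, with the norm $\|(P,Q)\|=\|P\|_{C^3}+\|Q\|_{C^1}$ in the variables $(X,Y)$.

Given a smooth function $s(y)$ without zeros, put $s_k=s(y)(1+\zeta_k(Y)/k)$. Here $\zeta_k$ vanishes at $Y=0,\ell$ and is bounded, with its derivatives, uniformly in $k$. We choose its slopes at the ends so that $\kappa\partial_ns_k+bs_k=0$. The no-slip condition for $P$ and the homogeneous Newton condition for $s_kQ$ then become
$$P=P_Y=Q_Y=0\quad\text{at }Y=0,\ell.\tag{7}$$

In the rescaled equations, $O(1/k)$ collects the terms carrying a negative power of $k$. These terms depend continuously on the unknowns in the norms specified. On bounded sets their supremum is at most $\mathrm{const}/k$, where the constant may depend on everything except $k$.

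**Lemma 6** (Uniform linear estimates.) *On $\mathbb T\times(0,\ell)$, $\ell\ge1$, with conditions (7), or on $\mathbb T\times\mathbb R$, consider one of the problems*
$$\Delta_0^2P+Q_X=F_1,\qquad-\Delta_0Q-P_X=F_2,\tag{8a}$$
$$-\kappa\Delta_0Q+VQ_X=F,\tag{8b}$$
$$\nu\Delta_0^2P-D\cdot(V\,DP_X)=F,\tag{8c}$$
*where $V=V(Y)$ is bounded in $C^1$. In (8a), $F=(F_1,F_2)$ and all functions contain only harmonics $e^{ijX}$ with $|j|\ge2$. In (8b,c), $P,Q,F$ have zero mean. For bounded $F$ there is a unique solution of finite norm $\|\cdot\|$, and on each set $\{|Y-Y_0|\le1\}$*
$$\|P\|_{C^{3,1/2}}+\|Q\|_{C^{1,1/2}}\le C\sup e^{-\delta|Y-Y_0|}|F|.$$
*The constants $C,\delta>0$ are absolute for (8a). Otherwise they depend only on $\nu,\kappa$ and a bound for $\|V\|_{C^1}$.*

*Proof.* The bilinear forms are coercive in $W^{2,2}$ for $P$ and in $W^{1,2}$ for $Q$, uniformly in $\ell$. Indeed, the terms with $V$ are skew-symmetric, Poincaré's inequality holds in $X$, and in (8a) we have $2|(P_X,Q)|\le\frac12\|P_{XX}\|_2\|Q_X\|_2$.

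Test by the solution multiplied by $w^2$, where $w=\exp(-2\delta\sqrt{1+(Y-Y_0)^2})$. Terms containing derivatives of $w$ are absorbed for small $\delta$, so
$$\|wP\|_{W^{2,2}}+\|wQ\|_{W^{1,2}}\le C\|wF\|_2.$$
Local $L^4$ elliptic estimates [2] and Sobolev embedding give the asserted bound. On the infinite cylinder, the weighted estimate also gives uniqueness and, by cutting off $F$, existence. ■

## 5. Narrow convection cells

This section proves Theorem 2. A large mean temperature with $cT<0$ acts through the adiabatic term as an unstable stratification. At size $k^4$ it drives cells of width $1/k$, and their dissipation is also of size $k^4$. Thus the two sides of (3) can balance for every large $k$.

Let $\partial=d/dY$. Let $\mathcal G$ be the inverse of $(1-\partial^2)^2$ on $(0,\ell)$, $\ell\ge1$, with zero values and zero derivatives at the ends. On $\mathbb R$, let $\mathcal G$ be convolution with the fundamental solution $\frac14(1+|Y|)e^{-|Y|}$.

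**Lemma 7** *The following hold on $(0,\ell)$ and on $\mathbb R$, with absolute constants.*

*(a) $\mathcal G$ preserves nonnegativity, $\mathcal G1\le1$, and $\|\mathcal GF\|_{C^4}\le C\|F\|_\infty$.*

*(b) Let $\varepsilon>0$ be small and $\ell\ge1/\varepsilon$. Let $A$ and $B$ be bounded in $C^4$ and $C^2$, respectively, with $A'=B'=0$ at the endpoints, if any. Put*
$$m=\|A-B\|_\infty+\|A'\|_{C^2}+\|B'\|_\infty,$$
$$\mathfrak r=\|(1-\partial^2)^2A-B\|_\infty+\|(1-\partial^2)B-A\|_\infty.$$
*Then $m\le C(\varepsilon\operatorname{osc}B+\mathfrak r/\varepsilon)$.*

*Proof.* (a) The case of $\mathbb R$ is clear. Suppose that $(1-\partial^2)^2A\ge0$ on $(0,\ell)$, with $A\ge0$ and $A'=0$ at the ends. Then $A_1=A-A''$ has no negative interior minimum, so every component of $\{A_1<0\}$ reaches an endpoint. On such a component, solving $A''-A=-A_1$ from that endpoint gives $A\ge0$. On the remaining interval, $A\ge0$ by the maximum principle.

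Apply this to $\mathcal GF$ with $F\ge0$, and to $1-\mathcal G1$. The $C^4$ bound then follows from the equation by interpolation.

(b) Let $\varpi=e^{2\pi i/3}$, $W_0=A+A_1+B$ and $W_1=A+\varpi A_1+\varpi^2B$. Then
$$|W_0''|\le\mathfrak r,\qquad|W_1''-(1-\varpi^2)W_1|\le\mathfrak r,$$
and $W_1'=\varpi W_0'$ at the ends. Since $\operatorname{Re}(1-\varpi^2)>0$, the Neumann Green function for $W_1$ decays exponentially, uniformly in $\ell$. Hence $\|W_1\|_{C^1}\le C(\|W_0'\|_\infty+\mathfrak r)$.

Both $A-B$ and $A''=A-A_1$ are real-linear functions of $W_1$, and $W_0=3B+2(A-B)-A''$. Therefore
$$m\le C(\|W_0'\|_\infty+\mathfrak r),\qquad \operatorname{osc}W_0\le3\operatorname{osc}B+Cm.$$
The mean value theorem on intervals of length $1/\varepsilon$ gives $\|W_0'\|_\infty\le\varepsilon\operatorname{osc}W_0+\mathfrak r/\varepsilon$. Absorbing $C\varepsilon m$ finishes the proof. ■

Now let $\psi=\psi(y)$ be smooth, with $\psi(0)=0$. Primes on functions of $y$ mean $d/dy$. Assume that $\gamma=\psi'$ has no zeros, and put $s=\nu\kappa/(r^2\gamma)$. The limit problem for the mean temperature $T$ and heat flux $J$ is linear:
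$$T'+c\gamma T=-s,\qquad J'=(a-c)\gamma(J-c\gamma T-s),\tag{9a}$$
$$J(0)=-\beta T(0),\qquad J(L)=\beta R\,T(L).\tag{9b}$$
For the homogeneous problem, $T=T(0)e^{-c\psi}$ and $(e^{(c-a)\psi}J)'=c(c-a)T(0)\gamma^2e^{-a\psi}$. So (9) is uniquely solvable if
$$\mathcal D:=c(c-a)\int_0^L\gamma^2e^{-a\psi}dy-\beta\big(1+Re^{-a\psi(L)}\big)\neq0.\tag{10}$$

**Proposition 8** *For each $M>1$ there is $\varepsilon_0=\varepsilon_0(M,\kappa/\nu)>0$ with the following property. Let (10) hold, and let the solution $(T_0,J_0)$ of (9) satisfy*
$$\varepsilon^2<\mu_0:=\frac{J_0-c\gamma T_0}{s}-1<M\varepsilon^2\quad\text{on }[0,L]$$
*for some $0<\varepsilon\le\varepsilon_0$. Then, for each constant $h$ and all large $k$, problem (1)–(2) has a solution $(u_k,\theta_k)$, and*
$$k^{-4}\theta_k\to T_0\ \text{ uniformly},\qquad k^{-4}\|\nabla u_k\|_2^2\to2\pi\kappa^2\int_0^L\mu_0r^{-2}dy.$$

*Proof.* Constants $C$ depend only on $M$ and $\kappa/\nu$. We fix a small $\varepsilon$ first and then take $k$ large.

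*Step 1: the rescaled system.* Put
$$\Psi=\kappa P,\qquad\theta=k^4T(y)+k^3s_kQ,$$
with $P$ odd in $X$ and $Q$ even, of zero mean. By parity, the mean $e_\xi$-component of (1a) holds. Define
$$f=\frac{s_k}{s}\langle P_XQ\rangle,\qquad\mathfrak d=\frac{r^4\langle|\nabla u|^2\rangle}{\kappa^2k^4}=\langle|D^2P|^2\rangle+O(1/k).$$
Multiplied by $r^2/(\kappa k^4)$, the heat equation is
$$k\big\{(T'+c\gamma T)P_X+[P,s_kQ]-\Delta_0(s_kQ)\big\}-T''+c\gamma s_kQP_X=a\gamma s\,\frac{r^4|\nabla u|^2}{\kappa^2k^4}.$$
Since $k\langle[P,s_kQ]\rangle=(sf)'$, its mean is $J'=\gamma s(a\mathfrak d-cf)$, where $J=sf-T'$. Introduce
$$\mu=(J-c\gamma T)/s-1.\tag{11}$$
As $f$ vanishes at the walls, the equations for $T$ and $J$ take the form
$$\begin{gathered}T'+c\gamma T+s=s(f-\mu),\\ J'-(a-c)\gamma(J-c\gamma T-s)=\gamma s\big(a(\mathfrak d-\mu)-c(f-\mu)\big),\\ J(0)+\beta T(0)=\frac h{\kappa k^4},\qquad\beta RT(L)-J(L)=\frac{Rh}{\kappa k^4}.\end{gathered}\tag{12}$$
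Equation (6) and the oscillating part of the heat equation become
$$\Delta_0^2P+Q_X=N_1,\qquad-\Delta_0Q-P_X=(\mu-f)P_X+N_2,\tag{13}$$
where
$$N_1=\frac\kappa\nu[P,\Delta_0P]+O(1/k),\qquad N_2=-\Pi[P,Q]+O(1/k).$$
Here $N_1$ is odd, $N_2$ is even with zero mean, and both depend only on $(P,Q,\mu)$. Conversely, a solution of (7) and (11)–(13) gives a solution of (1)–(2).

Separate the first harmonics:
$$P=A(Y)\sin X+\tilde P,\qquad Q=B(Y)\cos X+\tilde Q.$$
Let $n_1$ and $n_2$ be the coefficients of $\sin X$ in $N_1$ and of $\cos X$ in $N_2$. The first harmonics of (13) are equivalent to
$$A=\mathcal G(B+n_1),\qquad B''-B+\mathcal GB+\mu B-\tfrac12B^3+E=0,\tag{14}$$
where
$$E=\mathcal Gn_1+n_2+(\mu-f)(A-B)+(\tfrac12B^2-f)B.$$

*Step 2: barriers.* Choose a smooth $v:[0,\infty)\to[0,1]$ that is positive for $t>0$, is a multiple of $t^2$ near $0$, and equals $1$ for large $t$. After stretching its argument, $3v''+v/2\ge2\eta$ for an absolute constant $\eta\in(0,1)$. Put
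$$Z=\varepsilon v\big(\varepsilon\min(Y,\ell-Y)\big),\qquad B_-=(1-\partial^2)^2Z,\qquad B_+=2\sqrt M\,\varepsilon.$$
Then $\mathcal GB_-=Z$, $|B_--Z|\le C\varepsilon^3$, $|B_-|\le B_+$, and $B_\pm'=0$ at the ends. For every function $\mu$ with $\varepsilon^2\le\mu\le M\varepsilon^2$,
$$\begin{aligned}B_-''-B_-+\mathcal GB_-+\mu B_--\tfrac12B_-^3&\ge3Z''+\tfrac12\varepsilon^2Z-C\varepsilon^5\ge\eta\varepsilon^3,\\ B_+''-B_++\mathcal GB_++\mu B_+-\tfrac12B_+^3&\le-\eta\varepsilon^3.\end{aligned}\tag{15}$$

*Step 3: a truncated problem.* Let $\mathcal K$ be the closed convex set of triples $(P,Q,\mu)$, with $P,Q$ having the above symmetries and $\mu\in C[0,L]$, such that
$$\|(P,Q)\|\le C_1\varepsilon,\qquad B_-\le B\le B_+,\qquad\varepsilon^2\le\mu\le M\varepsilon^2.$$
Let $\hat E$ be $E$ truncated pointwise to $[-\eta\varepsilon^3,\eta\varepsilon^3]$. Given a point of $\mathcal K$, define a new point as follows.

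- Put $A^*=\mathcal G(B+n_1)$.
- Let $B^*$ solve $(2-\partial^2)B^*=\mathcal GB+(1+\mu)B-\frac12B^3+\hat E$ with Neumann conditions.
- Let $(\tilde P^*,\tilde Q^*)$ solve (8a), with the higher harmonics of the right-hand sides of (13) as data.
- Solve (12) for $(T,J)$, using (10). Let $\mu^*$ be the right-hand side of (11) truncated to $[\varepsilon^2,M\varepsilon^2]$.

The function $t\mapsto(1+\mu)t-t^3/2$ increases on $[-B_+,B_+]$. Hence Lemma 7(a), (15) and the maximum principle give $B_-\le B^*\le B_+$. Lemmas 6 and 7(a) give
$$\|(P^*,Q^*)\|\le C\varepsilon+C(1+C_1)^3\varepsilon^2+O(1/k),$$
with $C$ independent of $C_1$. Choose $C_1$ large, then $\varepsilon$ small, then $k$ large. The map sends $\mathcal K$ into itself. It is continuous and, by the gain of regularity, compact. Schauder's theorem provides a fixed point. We now show that both truncations are inactive there.

*Step 4: the truncation of $E$.* Take $m$ and $\mathfrak r$ from Lemma 7(b), and put $\tilde m=\|(\tilde P,\tilde Q)\|$. We have $m+\tilde m\le C\varepsilon$ and $|\mu-f|\le C\varepsilon^2$.

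Each product in a bracket contains a $Y$-derivative. Lemma 6 therefore gives $\tilde m\le C\varepsilon(m+\tilde m)+O(1/k)$. A product of two first harmonics has no first harmonic, so $|n_1|+|n_2|\le C\varepsilon\tilde m+O(1/k)$. Finally,
$$f-\tfrac12B^2=\tfrac12(A-B)B+\langle\tilde P_X\tilde Q\rangle+O(1/k).$$
Together these yield
$$\tilde m\le C\varepsilon m+O(1/k),\qquad\|n_1\|_\infty+\|E\|_\infty\le C\varepsilon^2m+O(1/k).\tag{16}$$
The fixed point satisfies (14) with $\hat E$ in place of $E$. Thus
$$\mathfrak r\le\|\mu B-\tfrac12B^3\|_\infty+C\varepsilon^2m+O(1/k).\tag{17}$$
For large $k$ this is at most $C\varepsilon^3$, and Lemma 7(b) gives $m\le C\varepsilon^2$. By (16), $\|E\|_\infty\le C\varepsilon^4+O(1/k)<\eta\varepsilon^3$. Hence $\hat E=E$, and (13) holds.

*Step 5: the truncation of $\mu$.* Write $\mu_k,f_k,\mathfrak d_k$ for the quantities at the fixed point. We claim that
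$$f_k(y)-\mu_k(y)\to0,\qquad\mathfrak d_k(y)-\mu_k(y)\to0\qquad(0<y<L).\tag{18}$$
By (12), $(T,J)$ is bounded in $C^1[0,L]$, so the $\mu_k$ are uniformly Lipschitz in $y$. Fix $y$ and move the origin of $Y$ to $ky$. The functions $(P,Q)$ are bounded in $C^{3,1/2}\times C^{1,1/2}$.

Every subsequence therefore has a further subsequence converging locally in $C^3\times C^1$ on $\mathbb T\times\mathbb R$. The limit solves (13) without the $O(1/k)$ terms, with the constant $\bar\mu=\lim\mu_k(y)\in[\varepsilon^2,M\varepsilon^2]$. It satisfies $\varepsilon\le B\le B_+$. Lemmas 6 and 7 hold on the whole cylinder and line, so (14), (16) and (17) hold for the limit, again without those terms.

Put $\bar B=\sqrt{2\bar\mu}$. Then
$$\bar\mu B-\tfrac12B^3=\tfrac12B(B+\bar B)(\bar B-B),\qquad\varepsilon^2\le\tfrac12B(B+\bar B)\le C\varepsilon^2.$$
Evaluate (14) along points where $B\to\sup B$ and $\limsup B''\le0$, using $\mathcal GB\le\sup B$. Do the same for the infimum. This gives
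$$\|B-\bar B\|_\infty\le\varepsilon^{-2}\|E\|_\infty\le Cm.$$
Now (17) gives $\mathfrak r\le C\varepsilon^2m$, and Lemma 7(b) gives $m\le C\varepsilon m$. Hence $m=\tilde m=0$. The limit is $P=\bar B\sin X$, $Q=\bar B\cos X$, for which $f=\mathfrak d=\bar\mu$. This proves (18).

By dominated convergence, the right-hand sides of the differential equations in (12) tend to zero in $L^1(0,L)$. So $(T,J)\to(T_0,J_0)$ uniformly. The right-hand side of (11) then converges uniformly to $\mu_0$, and is not truncated for large $k$. Thus we have solved (7) and (11)–(13), and the asserted limits follow. ■

*Proof of Theorem 2.* (i) For small $t>0$ we seek
$$\gamma=\tilde\gamma/t,\qquad T_0=t^2\tilde T,\qquad J_0=t^2\tilde J,\qquad\tilde J=z-y/c,$$
with $z\in\mathbb R$. Equations (9a) follow from
$$t\tilde\gamma\tilde T'+c\tilde\gamma^2\tilde T+\frac{\nu\kappa}{r^2}=0,\qquad\tilde J+\tilde T'=\frac{t}{c(c-a)\tilde\gamma}.\tag{19}$$
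At $t=0$, the second equation and conditions (9b) for $(\tilde T,\tilde J)$ form the Robin problem
$$\tilde T''=1/c,\qquad\tilde T'(0)=\beta\tilde T(0),\qquad\tilde T'(L)=-\beta R\tilde T(L).$$
It has a unique solution, and $c\tilde T<0$ on $[0,L]$. The first equation then determines $\tilde\gamma>0$.

Near this solution, (19) determines $(\tilde T',\tilde\gamma)$ smoothly in terms of $(y,\tilde T,z,t)$, because $2c\tilde\gamma\tilde T\ne0$. Conditions (9b) become two equations for $(\tilde T(0),z)$. At $t=0$ they are linear and nonsingular. The implicit function theorem gives a smooth solution for small $t$, with $\tilde\gamma$ bounded away from zero and $c\tilde T<0$. By (19),
$$\mu_0=\frac{J_0+T_0'}s=\frac{t^2r^2}{c(c-a)\nu\kappa}.$$
Moreover,
$$\mathcal D\ge c(c-a)\min\gamma\int_0^{\psi(L)}e^{-a\sigma}d\sigma-\beta(1+R)\to\infty\qquad(t\to0).$$
For one fixed small $t$, Proposition 8 applies with $M=4R^2$ and $\varepsilon^2=\mu_0(0)/2$.

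(ii) Here $\psi=\alpha_0G(1-1/r)$, $\gamma=\alpha_0G/r$ and $s=\sigma\gamma$, where $\sigma=\nu\kappa/(\alpha_0G)^2$. Put $\delta=\beta/(c(c-a)\alpha_0^2G^2)$. With $\delta_1\le1$, the assumptions give
$$\delta\le\delta_2,\qquad(|c|+a)|\gamma|\le\delta_1,\qquad(|c|+a)|\psi|\le1.$$
The solutions of (9a) are
$$T_0=-\frac\sigma c(1+ze^{-c\psi}),\qquad J_0=\sigma j,\qquad(e^{(c-a)\psi}j)'=-(c-a)z\gamma^2e^{-a\psi},$$
and $\mu_0=ze^{-c\psi}+j/\gamma$. Conditions (9b) give
$$z\mathcal D=\beta\big(1+Re^{(c-a)\psi(L)}\big).$$

Let $C$ now depend only on $R$. For small $\delta_2$ we have $\mathcal D>0$ and $\delta/C\le z\le C\delta\le1$. In particular, $cT_0<0$. The function $e^{(c-a)\psi}j$ is monotone, so (9b) gives $|j|\le C\beta/|c|$. Hence $|j/\gamma|\le C\delta_1\delta$. For small $\delta_1(R)$ we obtain $\delta/C\le\mu_0\le C\delta$. Proposition 8 applies with $M=M(R)$ once $\delta_2$ is small. ■

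## 6. Oscillating forces

Here the flow is a fast rotation through a rapidly oscillating potential. Adiabatic heating makes the temperature oscillate as well. Conduction shifts its phase, and the resulting mean buoyancy force maintains the rotation.

*Proof of Theorem 3.* *Step 1: the mean force.* Fix a small $\delta>0$ and let $I=[1+\delta,R-\delta]$. Choose $\rho\in C_c^\infty(1,R)$ with $0\le\rho\le1$ and $\rho=1$ on $I$. Choose $w\in C^\infty(\mathbb T)$ with $|w'|\le1$ and $\langle w'^2\rangle>1-\delta$. With $w_j$ the Fourier coefficients of $w'$, put
$$\omega(V)=\sum_{j\ne0}|w_j|^2\frac{V^2}{V^2+\kappa^2j^2}.$$

The Dirichlet Green function of $-\nu\mathcal L$ is positive. Hence there is $C_0$ such that, if $F\ge0$ is supported in $\operatorname{supp}\rho$ and $\int F\,dr=1$, the Dirichlet solution of $-\nu\mathcal LU=F$ satisfies $\|U\|_{C^1}\le C_0$ and $U\ge1/C_0$ on $\operatorname{supp}\rho$. Fix $t$ so large that $\omega(V)\ge1-\delta$ for $V\ge t/(2C_0)$. Set
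$$\mathcal U=\big\{U\in C^1[1,R];\ U(1)=U(R)=0,\ \|U\|_{C^1}\le2C_0t,\ U\ge t/(2C_0)\text{ on }\operatorname{supp}\rho\big\}.$$

Write $\mathcal E(U)=|\nabla(Ue_\xi)|^2=U_r^2+U^2/r^2$. For $U\in\mathcal U$, let $H\ge0$ solve $-\Delta H=\mathcal E(U)$ with $\partial_nH+\beta H=0$. Define
$$S[U]=\frac\nu\kappa\Big(\frac{c^2U^2}2+c(c-a)H\Big)\ \ge\ \frac{c^2\nu U^2}{2\kappa}.\tag{20}$$
This function satisfies the homogeneous Newton condition. Since $U\mathcal LU=\Delta(U^2/2)-\mathcal E(U)$, it also satisfies
$$-\kappa\Delta S[U]=-c^2\nu U\mathcal LU-ac\nu\,\mathcal E(U).\tag{21}$$
Finally, put
$$F[U]=\kappa\tau^2\rho^2\omega(rU)S[U]/U,$$
extended by zero outside $\operatorname{supp}\rho$, where $\tau=\tau[U]>0$ is fixed by $\int F[U]\,dr=t$. The maps $\tau[U]$, $S[U]\in C^1$ and $F[U]\in C^0$ are continuous and bounded on $\mathcal U$.

*Step 2: the rescaled system.* Put
$$\psi=\chi/k,\qquad\chi=\tau[U]\,r\rho(r)w(X),\qquad V=rU.$$
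Take $s_k$ corresponding to $s=1$, and seek
$$u=kU(r)e_\xi+u^\sharp,\qquad\theta=-\frac{k^2}cS+ks_kQ,\qquad S=S[U]+S_1(r),$$
where $u^\sharp$ has stream function $k^{-2}P$. The unknowns are $U\in\mathcal U\cap C^2$, $S_1\in C^1[1,R]$ and $(P,Q)$ of zero mean. No parity is imposed. On bounded sets, $u^\sharp=O(1/k)$ and $\nabla u^\sharp=O(1)$.

The oscillating parts of the heat equation and of (6), and the mean $e_\xi$-component of (1a), become
$$-\kappa\Delta_0Q+VQ_X=SV\chi_X+O(1/k),\tag{22a}$$
$$\nu\Delta_0^2P-D\cdot(V\,DP_X)=r^2\Pi\big((Q_Y-S_y/c)\chi_X\big)+O(1/k),\tag{22b}$$
$$-\nu\mathcal LU=\langle Q\chi_X\rangle/r+O(1/k).\tag{22c}$$
The mean heat equation is
$$-\kappa\Delta S=c^2U\langle Q\chi_X\rangle/r-ac\nu\,\mathcal E(U)+O(1/k).$$
By (21) and (22c), this equation and its boundary condition can be replaced by
$$-\Delta S_1=O(1/k),\qquad\kappa\partial_nS_1+bS_1=-chk^{-2}.\tag{22d}$$
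Thus a solution of (7) and (22) gives a solution of (1)–(2) with $g=-\nabla\psi/\alpha_0$.

*Step 3: a fixed point.* Consider the closed convex set
$$U\in\mathcal U,\quad\|U\|_{C^2}\le C_2,\quad\|S_1\|_{C^1}\le k^{-1/2},\quad\|Q\|_{C^1}\le C_3,\quad\|P\|_{C^3}\le C_4.$$
Given a point of this set, evaluate $V$, $\chi$ and the right-hand sides of (22) there. Solve (22a), (22b) and (22d) for $Q^*$, $P^*$ and $S_1^*$. Then solve (22c) for $U^*$ with Dirichlet conditions, using $Q^*$ in its main term.

By Lemma 6 we can choose $C_3$, and then $C_4$, so that the bounds on $Q^*$ and $P^*$ hold for large $k$. The constant $C_2$ affects only the $O(1/k)$ terms. Also $\|S_1^*\|_{C^1}=O(1/k)$.

To estimate $U^*$, fix $r_0$ and let $Y_0=k\log r_0$. Let $Q^0(X)$ be the zero-mean solution of
$$-\kappa Q^0_{XX}+VQ^0_X=S[U]V\chi_X,$$
with all coefficients frozen at $r_0$. Fourier expansion gives
$$\frac{\langle Q^0\chi_X\rangle}{r}=S[U]V\tau^2r\rho^2\sum_{j\ne0}\frac{\kappa|w_j|^2}{\kappa^2j^2+V^2}=F[U]\quad\text{at }r_0.$$
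The difference $Q^*-Q^0$ satisfies the Neumann condition. It solves (8b) with a right-hand side bounded by $\mathrm{const}\,(k^{-1/2}+|Y-Y_0|/k)$. By Lemma 6 it is $O(k^{-1/2})$ at $Y_0$, uniformly in $r_0$. Hence
$$-\nu\mathcal LU^*=F[U]+O(k^{-1/2}).\tag{23}$$
For a suitable $C_2$ and large $k$, this gives $U^*\in\mathcal U$ and $\|U^*\|_{C^2}\le C_2$.

The map is continuous. For fixed $k$ its image is bounded in $C^3\times C^2\times C^{1,1/2}\times C^{3,1/2}$, for $(U,S_1,Q,P)$ respectively. Here we use that the right-hand side of (22c) contains no derivative of $Q$ and at most two derivatives of $P$. Schauder's theorem gives a fixed point, whose first component we call $U_k$.

By the definition of $\mathcal U$ and by (20), $\|\nabla u_k\|_2/k$ and $\|\theta_k\|_2/k^2$ are bounded away from zero. Moreover,
$$\alpha_2\|g_k\|_\infty\le|c|\,\tau[U_k]+O(1/k).\tag{24}$$

*Step 4: the size of the force.* The sequence $U_k$ is precompact in $C^1$. Let $U\in\mathcal U$ be any limit point, and write $S=S[U]$ and $\tau=\tau[U]$. By (23), $-\nu\mathcal LU=F[U]$. Put
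$$\mathfrak m=c^2\tau^2\rho^2\omega(rU),\qquad\mathfrak m_0=(1-\delta)c^2\tau^2.$$
Then $c^2UF[U]=\kappa\mathfrak mS$, and $\mathfrak m\ge\mathfrak m_0$ on $I$.

By (20), $-\mathcal LU\ge\mathfrak m_0U/2$ on $I$, where $U>0$. Testing by the first Dirichlet eigenfunction on $I$ gives
$$\mathfrak m_0\le2\Lambda(I),\tag{25}$$
where the corresponding eigenvalue $\Lambda(I)$ tends to $\Lambda$ as $\delta\to0$.

For a second bound, put $W=c^2\nu\,\mathcal E(U)/\kappa\ge0$. Equation (21), and the equation for $U$ tested by $U$, give
$$-\Delta S=\mathfrak mS-(a/c)W,\qquad\int_\Omega W=\int_\Omega\mathfrak mS.$$
Testing by $e_1$, we obtain
$$\lambda_1\int_\Omega Se_1\ge\big(1-q(a/c)_+\big)\int_\Omega\mathfrak mSe_1.$$
The radial Robin Green function is bounded. Hence $\|S\|_\infty\le C\int_\Omega\mathfrak mSe_1$, with $C$ independent of $\delta,\rho,w$ and $t$. Splitting $\int_\Omega Se_1$ into the parts $r\in I$ and $r\notin I$, we find
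$$1-q(a/c)_+\le\lambda_1\big(1/\mathfrak m_0+C\delta\big).\tag{26}$$

If $\delta$ was chosen small enough, (5), (25) and (26) give $|c|\tau\le\alpha_2G'$ for some $G'<G$ independent of the limit point. By (24), $\|g_k\|_\infty\le G$ for all large $k$. ■

**Remark 9** (Scope.) For $\alpha_0>0$, the large solutions have negative mean temperature. The formulation in [15] admits them, but they say nothing about estimates restricted to $\theta\ge0$. For $\alpha_0<0$, which [15] also allows, the solutions of Theorem 2 have positive temperature. In the energy-conserving case $\alpha_0\alpha_1=\alpha_2\nu$, we prove only Theorem 3, where the force varies with $k$. We give no examples for $d=3$, for $\alpha_2=0$, or for $\alpha_0\alpha_1>\alpha_2\nu$.

**Remark 10** (Related work.) The scaling of narrow cells, and the reduction to the mean and one harmonic, appear in the asymptotic analysis of Bénard convection by Blennerhassett and Bassom [4]. See also Herring's mean-field equations [6]. In those works the Rayleigh number is imposed through the data; here it is generated by the solution itself. Equation (14) is a form of the amplitude equation of [12] with a controlled remainder. The balance between dissipation and adiabatic work behind (3) is classical [7], as are the potential temperature $\Theta$ and the positivity in Lemma 7(a). The duality argument in Proposition 1 follows Stampacchia [16].
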